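# On the size of the cuts in sampling-based decomposition algorithms for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many binary digits the cuts of SDDP, AND, ReSa and CUPPS can have when these algorithms use exact extreme-point dual solutions. For a $T$-stage linear program of input length $L$, with $d$ state variables and at most $q$ right-hand-side outcomes per stage, the first $k$ cuts at stage $t$ have at most $k\,\mathrm{poly}(L)(qd)^{T-t}$ digits per coefficient, and only $k^2\,\mathrm{poly}(L)$ when $d=1$. For every $d\ge2$ we give deterministic problems, of length polynomial in $d$ and $T$, on which the algorithms produce coefficients with at least $d^{T-t}$ digits within $dT$ iterations. When $d$ is unrestricted, predicting a first-stage iterate is PosSLP-hard. Rounding the multipliers of the cut constraints gives valid inexact cuts of polynomial size.

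**Keywords:** Multistage stochastic programming, nested Benders decomposition, bit complexity.

## 1 Introduction

Nested Benders decomposition [3] and its sampling-based variants SDDP [15], CUPPS [4], AND [6] and ReSa [10] approximate future costs by cuts. Linowsky and Philpott [14] placed these variants in a single class. Their Lemma 2 shows that only finitely many dual solutions can arise, since each is an extreme point of a polyhedron built from the cuts of the next stage. Philpott and Guan [16] based a proof of finite convergence on the same fact. Both arguments require the extreme points to be computed exactly, and neither says how many digits this takes.

Later complexity results count iterations or subproblem solves (see Lan [12], Zhang and Sun [19], and Forcier and Leclère [8]). Most recently, Leclère [13] has obtained iteration bounds for random sampling that are polynomial in the horizon when the state dimension is fixed. These analyses involve the magnitude of the cut coefficients, but not their denominators. We know of no earlier study of the denominators.

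For a deterministic problem one might expect no difficulty. The problem is then an ordinary linear program, so its optimal value and the affine pieces of its value functions have polynomially many digits [17, Chapter 10]. A cut, however, is derived from other cuts and need not be one of these pieces. Our main result is that the resulting growth can be exponential in the horizon, at a rate set by the number $d$ of state variables:

1. with one state variable, the length of the cuts is polynomial in the input length and the number of iterations;
2. with $d\ge2$ state variables and no randomness, the length can be multiplied by $d$ at every stage, and this rate is best possible for runs of polynomially many iterations.

Thus, with two state variables, the exact algorithms can use exponential space within $2T$ iterations. When $d$ is allowed to grow, the same construction makes the algorithms evaluate arbitrary arithmetic circuits. A more compact representation of the cuts therefore cannot give a polynomial-time simulation of their iterates unless the problem PosSLP of Allender et al. [2] is solvable in polynomial time.

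Our upper bounds use standard determinant estimates. Exponential growth of intermediate numbers is known in other settings, such as integer Gaussian elimination [7]. The idea of proving that an algorithm's iterates are hard to predict comes from work on the simplex method [1, 5]. The rounding rule that we analyse produces inexact cuts in the sense of [9, 18].

Section 2 describes the problem and the algorithms. Section 3 gives the upper bounds, and section 4 derives the lower bounds from three lemmas. In section 5 we apply the results to the published algorithms.

## 2 Multistage decomposition

We consider the recursion

$$
Q_t(x_{t-1},\omega_t)=\min\{c_t^\top x_t+\mathcal Q_{t+1}(x_t)\mid A_tx_t=\omega_t-B_{t-1}x_{t-1},\ x_t\ge0\},
$$

where $\mathcal Q_t(x_{t-1})=\sum_i p_{ti}Q_t(x_{t-1},\omega_{ti})$ and $\mathcal Q_{T+1}\equiv0$. The first stage has a fixed right-hand side, and its optimal value is $Q_1$. We make the following assumptions.

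**A.1** Only the vectors $\omega_t$ are random, and they are independent.

**A.2** Each $\omega_t$ has at most $q$ outcomes $\omega_{ti}$, with probabilities $p_{ti}$.

**A.3** For every feasible $x_{t-1}$ and every outcome, the stage-$t$ constraints define a nonempty bounded set.

**A.4** The data are rational, with total binary length $L$ when matrices are stored in full. Each $A_t$ has full row rank.

**A.5** Each $B_t$ has at most $d$ nonzero columns, where $d\ge1$. The corresponding components of $x_t$ are the *state variables*.

The problem is *deterministic* if $q=1$.

The approximate problem $[AP_t]$ replaces $\mathcal Q_{t+1}(x_t)$ by a variable $\theta_{t+1}$, subject to the *stage-$(t+1)$ cuts*

$$\theta_{t+1}\ge\alpha_{t+1,j}-(\beta_{t+1}^j)^\top x_t .$$

Its dual feasible region is

$$
\Big\{(\pi,\rho)\ \Big|\ A_t^\top\pi+\sum_j\rho_j\beta^j_{t+1}\le c_t,\quad \sum_j\rho_j=1,\quad\rho\ge0\Big\}. \tag{1}
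$$

At stage $T$ we use the single cut $\theta_{T+1}\ge0$. The other stages start with the trivial cut $\theta_{t+1}\ge-\infty$, as in [14]. We take this to mean that, until a proper cut arrives, $[AP_t]$ is solved with $\theta_{t+1}$ omitted and supplies no cut to the preceding stage.

### 2.1 The algorithms

**Definition 1 (Sampled cut [14])** *Given $x_{t-1}$ and a sample of outcomes, solve $[AP_t]$ for each sampled outcome and store an optimal extreme point of (1). For every outcome $i$, let $(\pi^i,\rho^i)$ be a stored solution with the largest dual objective value for that outcome, padding $\rho^i$ with zeros if necessary. The sampled cut has coefficients*

$$
\beta_t=\sum_ip_{ti}B_{t-1}^\top\pi^i,\qquad
\alpha_t=\sum_ip_{ti}\Big(\omega_{ti}^\top\pi^i+\sum_j\rho^i_j\alpha_{t+1,j}\Big). \tag{2}
$$

An iteration of Multi-stage Sampled Benders Decomposition (MSBD) solves the approximate problems along a sampled path to obtain $x_1,\dots,x_{T-1}$. It then generates a sampled cut at each of these points, using nonempty samples. In the *forward version* the new cuts are computed from the cuts of earlier iterations only. In the *backward version* they are computed for $t=T,\dots,2$, and each is added before the next is computed. The optimal value of $[AP_1]$ is a lower bound on $Q_1$.

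**Definition 2 (Size)** *For a rational vector $y$, let $\operatorname{den}(y)$ be the least positive integer whose product with $y$ is integral. The size of a fraction $a/b$ in lowest terms is $\log_2(1+|a|)+\log_2 b$. The size of a cut is the largest size of its coefficients.*

## 3 Upper bounds on the size of the cuts

We write $\mathrm{poly}(L)$ for a polynomial in $L$ with absolute coefficients, which may differ between occurrences. The numbers $T$ and $q$ and all dimensions are at most $L$, and we may suppose that $d\le L$. Multiplying the objective and the constraints by a common denominator multiplies each cut by an integer no larger than $2^L$. We therefore assume in this section that all data except the probabilities are integers. The norm is the maximum norm.

**Lemma 3** *Let $(\pi,\rho)$ be an extreme point of (1). Omitting stage indices, put $J=\{j\mid\rho_j>0\}$ and $\bar\beta=\sum_j\rho_j\beta^j$. Then*

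*(a) $\pi$ is an extreme point of $\{\pi\mid A^\top\pi\le c-\bar\beta\}$;*

*(b) $|J|\le d+1$, and if $|J|=d+1$ then $\operatorname{den}(\pi)\le2^{\mathrm{poly}(L)}$;*

*(c) $\operatorname{den}(\pi,\rho)\le2^{\mathrm{poly}(L)}\prod_{j\in J}(1+\|\beta^j\|)\operatorname{den}(\beta^j)$.*

**Proof:** Part (a) follows by holding $\rho$ fixed.

(b) By (2), every $\beta^j$ lies in the coordinate subspace $S$ of the state variables. The vectors $\beta^j$, $j\in J$, are affinely independent, since otherwise $\rho$ could be moved in two opposite directions without changing $\bar\beta$. Hence $|J|\le d+1$.

If equality holds, then $\bar\beta$ is interior, relative to $S$, to the convex hull of these vectors. Every small displacement of $\bar\beta$ within $S$ is then produced by a displacement of $\rho$ that depends linearly on it. So $(\pi,\bar\beta)$ is an extreme point of

$$\{(\pi,y)\mid y\in S,\ A^\top\pi+y\le c\}.$$

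This polyhedron does not involve the cuts, and Cramer's rule gives the bound.

(c) The vector $(\pi,\rho_J)$ solves a nonsingular square system of active constraints, of order at most $2L+1$. The substitution $\rho_j=\operatorname{den}(\beta^j)\rho_j'$ makes this system integral, so $\operatorname{den}(\pi,\rho)$ divides its determinant. The entries of column $j\in J$ are at most $(1+\|\beta^j\|)\operatorname{den}(\beta^j)$ in absolute value, and the other columns contain only data. Expanding the determinant gives the bound. □

By Cramer's rule, any extreme point $\pi$ of the polyhedron in (a) satisfies

$$
\|\pi\|\le2^{\mathrm{poly}(L)}(1+\|\bar\beta\|),\qquad
\operatorname{den}(\pi)\text{ divides }\delta\operatorname{den}(\bar\beta)
\text{ for some positive integer }\delta\le2^{\mathrm{poly}(L)}. \tag{3}
$$

**Lemma 4** *Suppose that, in every dual solution used in (2), $\rho$ is a probability vector and $\pi$ satisfies (3). Then all these vectors $\pi$, all cut coefficients, and all feasible $x_t$ are bounded in absolute value by $2^{\mathrm{poly}(L)}$.*

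**Proof:** By (2) and (3), $\|\beta_t\|\le2^{\mathrm{poly}(L)}(1+\max_j\|\beta^j_{t+1}\|)$. Since $T\le L$, backward induction bounds the slopes, and then (3) bounds $\pi$. Next, $|\alpha_t|\le2^{\mathrm{poly}(L)}+\max_j|\alpha_{t+1,j}|$, which bounds the intercepts. By A.3, a feasible $x_t$ is a convex combination of basic solutions. Thus $\|x_t\|\le2^{\mathrm{poly}(L)}(1+\|x_{t-1}\|)$, and forward induction completes the proof. □

It remains to bound the denominators.

**Theorem 5** *Assume A.1–A.5, and suppose at most $k$ sampled cuts have been generated at each stage.*

*(a) Every stage-$t$ cut has size at most $k\,\mathrm{poly}(L)\,(qd)^{T-t}$.*

*(b) If $d=1$, every cut has size at most $k^2\,\mathrm{poly}(L)$. If the linear programs are solved by a polynomial-time method that returns extreme points, then $k$ iterations of MSBD take time polynomial in $k$ and $L$, apart from drawing the samples.*

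**Proof:** (a) Let $\mu_t$ be the largest value of $\log_2\operatorname{den}(\beta)$ over the stage-$t$ cuts. Apply Lemma 3(c) when $|J|\le d$, and Lemma 3(b) otherwise. With Lemma 4, every dual solution of $[AP_t]$ satisfies

$$\log_2\operatorname{den}(\pi)\le\mathrm{poly}(L)+d\mu_{t+1}.$$

A cut averages at most $q$ such solutions, so $\mu_t\le\mathrm{poly}(L)+qd\,\mu_{t+1}$. Since $\mu_{T+1}=0$, we obtain $\mu_t\le\mathrm{poly}(L)(qd)^{T-t}$.

Let $I_t$ be the least common denominator of all the stage-$t$ intercepts. At most $kq$ dual solutions enter these intercepts. By (2), $I_t$ divides the product of $I_{t+1}$, the common denominator of the probabilities, and the denominators of those solutions. Lemma 3(c) then gives

$$
\log_2I_t\le\log_2I_{t+1}+k\,\mathrm{poly}(L)(1+\mu_{t+1}). \tag{4}
$$

Summing over stages proves (a).

(b) Let $S_t$ be the least common denominator of all the stage-$t$ slopes. Now $|J|$ is 1 or 2. In either case $\operatorname{den}(\pi)$ divides $\delta S_{t+1}$ for some positive integer $\delta\le2^{\mathrm{poly}(L)}$, by (3) in the first case and Lemma 3(b) in the second. Hence

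$$\log_2S_t\le\log_2S_{t+1}+k\,\mathrm{poly}(L).$$

So $\mu_t\le k\,\mathrm{poly}(L)$, and (4) gives the bound on the cuts.

For an extreme-point solution $x_t$, the number $\operatorname{den}(x_t)$ divides the product of $\operatorname{den}(x_{t-1})$ and a basis determinant, taken after clearing the denominators of the cuts. This determinant has polynomial size, and these sizes only add along a path. Thus all the linear programs and stored dual solutions have size polynomial in $k$ and $L$. □

The exponential factor in (a) comes from the exact values of the multipliers $\rho$, as the following modification shows. Fix an integer $r\ge1$. Before storing an optimal extreme point $(\pi,\rho)$, round each component of $\rho$ up or down to a multiple of $2^{-r}$ so that the result $\tilde\rho$ still sums to one. With $\zeta=\omega_t-B_{t-1}x_{t-1}$, let $\tilde\pi$ be an optimal extreme point of

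$$\max\Big\{\zeta^\top\pi\ \Big|\ A_t^\top\pi\le c_t-\sum_j\tilde\rho_j\beta^j_{t+1}\Big\}.$$

Store $(\tilde\pi,\tilde\rho)$ in place of $(\pi,\rho)$.

**Theorem 6** *Under A.1–A.5, each rounded solution is dual feasible, so the cuts are valid. Its objective value is within $2^{\mathrm{poly}(L)-r}$ of the optimal value of the problem from which it was computed. While there are at most $k$ cuts at each stage, all cuts have size at most $(k+r)\,\mathrm{poly}(L)$.*

**Proof:** Omit stage indices. For a probability vector $\lambda$ define

$$\psi(\lambda)=\min\Big\{c^\top x+\sum_j\lambda_j\big(\alpha_j-(\beta^j)^\top x\big)\ \Big|\ Ax=\zeta,\ x\ge0\Big\},$$

which is finite by A.3. By duality, $\tilde\pi$ exists and $(\tilde\pi,\tilde\rho)$ lies in (1), with objective value $\psi(\tilde\rho)$. The optimal value of $[AP_t]$ is $\psi(\rho)$. Lemma 4 applies to the rounded solutions, and $\sum_j|\rho_j-\tilde\rho_j|\le(d+1)2^{-r}$. This gives the error bound.

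Let $D_t$ be the least common denominator of all coefficients of all stage-$t$ cuts. By (2) and (3), $D_t$ divides the product of $2^rD_{t+1}$, the common denominator of the probabilities, and at most $kq$ integers $\delta\le2^{\mathrm{poly}(L)}$. Summing logarithms over stages gives the size bound. □

## 4 Growth of the cuts

We now turn to deterministic problems. Counting proper cuts only, both versions of MSBD have the following property.

**(P)** The $j$th stage-$t$ cut is generated at a point $x_{t-1}$ computed from the first $j-1$ stage-$t$ cuts. For $t<T$, it comes from the problem $[AP_t]$ containing the first $j$ stage-$(t+1)$ cuts.

Indeed, this cut is generated in iteration $j$ of the backward version and in iteration $j+T-t$ of the forward version. Property (P) is all that we use, and ties between optimal solutions may be broken arbitrarily.

The state will have two parts, $u$ and $v$. In $v$, each stage carries out a small perturbation of Kelley's method [11] on a fixed function. This determines which cuts are active. The slopes in $u$ then pass from stage to stage by a rational map that we can choose.

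### 4.1 A family of deterministic problems

Fix integers $m,n\ge1$ and $T\ge3$, and put

$$N=m+n,\qquad K=m(T-2)+1,\qquad \epsilon=2^{-(m+2)(2K+m+4)}.$$

Let $H$ be the least power of two with $H\ge8N^3/\epsilon$, and let $\eta=1/H$. We write $e$ for a vector of ones.

For $v\in\mathbb R^m$, let $y_i(v)=v_i$ for $1\le i\le m$, and let $y_{m+1}(v)=-e^\top v$. Extend this sequence with period $m+1$, so that any $m+1$ consecutive terms sum to zero. Define

$$
V=\{v\mid y_i(v)\le1\ \ \forall i\},\qquad
\ell_j(v)=2^{-j}y_j(v)-4^{-j},\qquad
f=\max_{1\le j\le K}\ell_j .
$$

Let $s_j$ be the gradient of $\ell_j$. On $V$ we have $-m\le y_i\le1$. Also $|f|\le1/4$ on $V$, since $K\ge m+1$ and some $y_i$ is nonnegative.

**Lemma 7** *Let $1\le j\le K$, and let $\tilde\ell_1,\dots,\tilde\ell_j$ be affine functions whose coefficients, including the constant terms, are within $\epsilon$ of those of $\ell_1,\dots,\ell_j$. The linear program*

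$$\min\{z\mid z\ge\tilde\ell_i(v)\ (i\le j),\ v\in V\}$$

*has a unique solution $(\bar v,\bar z)$. Its active constraints are the cuts indexed by $W_j=\{\max(1,j-m),\dots,j\}$ and the bounds $y_i\le1$ with $j<i\le m+1$. These are linearly independent and have positive multipliers. If $j<K$, then*

$$
\ell_{j+1}(\bar v)>\ell_i(\bar v)+2\epsilon\qquad(1\le i\le K,\ i\ne j+1). \tag{5}
$$

*Inequality (5) also holds for $j=0$ and $\bar v=e$.*

**Proof:** First let $\tilde\ell_i=\ell_i$, and omit (for now) the term $2\epsilon$ in (5). Making the stated constraints active gives

$$y_i=2^{-i}+2^iz\quad(i\in W_j),\qquad y_i=1\quad(j<i\le m+1).$$

These indices cover each residue modulo $m+1$ once. The condition that the $y_i$ sum to zero therefore determines a unique solution, and it has $z<0$. It follows that the remaining bounds are slack. With $\Lambda=\sum_{i\in W_j}2^i$, the multipliers are $2^i/\Lambda$ for the cuts and $1/\Lambda$ for the bounds, and all are positive.

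Let $Y=y_{j+1}(\bar v)$. We claim that $Y=\max_iy_i(\bar v)$ and $Y\ge2^{-j}$. If $0\le j\le m$, then $Y=1$ and the claim is clear. If $j>m$, put $p=j-m$. Then

$$z=-2^{-p-j},\qquad y_i=2^{-i}-2^{i-p-j}\quad(p\le i\le j).$$

These values decrease with $i$, and $Y=y_p=2^{-p}-2^{-j}\ge2^{-j}$, which proves the claim. In this case the older cuts $i<p$ are slack, because

$$\ell_i(\bar v)<2^{-i-p}-4^{-i}\le-4^{-i}/2<z .$$

In all cases the claim gives

$$\ell_{j+1}(\bar v)=2^{-j-1}(Y-2^{-j-1})\ge2^{-j-2}Y>0 .$$

For $i\ge j+2$ we have $\ell_i(\bar v)<2^{-j-2}Y$, and for $i\le j$ we have $\ell_i(\bar v)\le z<0$. This settles the unperturbed problem. For $j=0$ the differences $\ell_1(e)-\ell_i(e)$ are positive multiples of $4^{-K}$, so they exceed $2\epsilon$.

Now let $j\ge1$. Each multiplier, each slack of an inactive constraint, and each difference $\ell_{j+1}(\bar v)-\ell_i(\bar v)$ is a quotient of nonzero determinants of order at most $m+2$. The denominator is the basis determinant. The entries are multiples of $4^{-K}$ of absolute value at most one, so each determinant has absolute value at least $4^{-K(m+2)}$.

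Changing the entries by at most $2\epsilon$ changes such a determinant by at most

$$(2m+4)^{m+2}\epsilon<4^{-K(m+2)},$$

and so preserves its sign. This allows both the perturbation of the cuts and the term $2\epsilon$ in (5). Uniqueness follows from the independence of the active constraints and the positivity of their multipliers. □

The state is $x=(u,v)\in X=[-1,1]^n\times V$. The free parameters of the construction are:

- matrices $M_{tl}\in\mathbb Q^{m\times N}$ and vectors $h_{tl}\in\mathbb Q^N$, for $2\le t<T$ and $1\le l\le n$;
- a vector $h_T\in\mathbb Q^n$;
- a nonempty box $U\subseteq[-1,1]^n$.

All entries of $M_{tl}$, $h_{tl}$ and $h_T$ must lie in $[-1,1]$. Put

$$g_{tl}(x)=f(v+\eta M_{tl}x)+\eta h_{tl}^\top x,$$

and define

$$
\begin{aligned}
F_T(x)&=f(v)+\eta^2h_T^\top u,\\
F_t(x)&=f(v)+\eta\min\{e^\top u'-\eta^2e^\top v'+F_{t+1}(x')\mid x'\in X,\ u'_l\ge g_{tl}(x)\ \forall l\},\quad 2\le t<T,\\
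Q_1&=\min\{-\eta^2e^\top v+F_2(x)\mid u\in U,\ v\in V\}.
\end{aligned} \tag{6}
$$

Since $\|x\|\le m$ on $X$, we have there

$$
|\ell_i(v+\eta M_{tl}x)-\ell_i(v)|\le\eta N^3/2<\epsilon,\qquad |g_{tl}(x)|<1/2,\qquad |F_T(x)|<1/2. \tag{7}
$$

To put (6) in the form of section 2, write each maximum as $K$ linear inequalities. Represent $f(v)$, or $F_T(x)$ at the last stage, by an epigraph variable in $[-1,1]$. Add slack variables, shift the variables to make them nonnegative, and scale the costs so that $\mathcal Q_t=\eta^{t-2}F_t$.

The result satisfies A.1–A.5 with $q=1$ and $d=N$. Its length is polynomial in $N$, $T$ and the length of the parameters. Shifting does not change slopes, and we continue to use the unshifted variables.

Let $\varphi_{tj}$ be the $j$th stage-$t$ cut, regarded as an affine function of $x$ and divided by $\eta^{t-2}$. For an affine function, let $\|\cdot\|_1$ be the sum of the absolute values of all its coefficients. For $1\le t<T$ define

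$$R_{tj}(u)=\min_{v\in V}\Big\{-\eta^2e^\top v+\max_{i\le j}\varphi_{t+1,i}(u,v)\Big\}.$$

**Lemma 8** *In every run, and for all $1\le j\le K$, the following hold.*

*(a) $\|\varphi_{tj}-\ell_j\|_1\le\epsilon/(2N)$ for $2\le t\le T$.*

*(b) For $1\le t<T$, $R_{tj}$ is affine on $[-1,1]^n$, with $|R_{tj}(0)|\le m$. Its gradient is $w_{tj}-e$ for some $w_{tj}\in[\frac12,\frac32]^n$.*

*(c) $\varphi_{Tj}(x)=\ell_j(v)+\eta^2h_T^\top u$, and for $2\le t<T$,*

$$
\varphi_{tj}(x)=\ell_j(v)+\eta\Big[R_{tj}(0)+\sum_l(w_{tj})_l\big(\ell_j(v+\eta M_{tl}x)+\eta h_{tl}^\top x\big)\Big]. \tag{8}
$$

*Moreover, the lower bound is strictly less than $Q_1$ as long as there are fewer than $K$ stage-2 cuts.*

**Proof:** We first draw two consequences from (a). Suppose it holds for the first $j$ cuts at stage $t+1$. For each $u\in[-1,1]^n$, the functions $v\mapsto\varphi_{t+1,i}(u,v)-\eta^2e^\top v$ satisfy the hypothesis of Lemma 7.

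The optimal basis is the same for all $u$, and $u$ affects only the constant terms. So the multipliers $\lambda_i$, $i\in W_j$, of the active cuts do not depend on $u$. Hence $R_{tj}$ is affine, and

$$
w_{tj}=e+\sum_{i\in W_j}\lambda_i\nabla_u\varphi_{t+1,i},\qquad\lambda\ge0,\qquad\sum_i\lambda_i=1. \tag{9}
$$

The bounds in (b) follow from (a), (9) and $|\ell_i|\le m/2+1/4$ on $V$.

Secondly, the decision $v$ in $[AP_t]$ is constrained only by $v\in V$. So in any optimal solution of $[AP_t]$ with these $j$ cuts, $v$ is the minimizer defining $R_{tj}(u)$. It therefore satisfies (5) if $j<K$. With no cuts the optimal $v$ is $e$, which satisfies (5) for $j=0$.

We now prove (a) and (c) by induction, taking $j$ in increasing order and, for each $j$, taking $t$ in decreasing order. Let $\varphi_{tj}$ be generated at $\bar x$. By (P) and the preceding paragraph,

$$\ell_j(\bar v)>\ell_i(\bar v)+2\epsilon\qquad(i\ne j).$$

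By (7), for all $x$ in a neighbourhood of $\bar x$ in $\mathbb R^N$, piece $j$ attains the maximum in $f(v)$ and in every $f(v+\eta M_{tl}x)$.

For $t<T$, the scaled optimal value of $[AP_t]$ in this neighbourhood is

$$f(v)+\eta\min\{R_{tj}(0)+w_{tj}^\top u'\mid g_{tl}(x)\le u_l'\le1\ \forall l\}.$$

Since $w_{tj}>0$, the minimum is attained at $u'_l=g_{tl}(x)$. The value therefore equals the right-hand side of (8) near $\bar x$. Any optimal dual solution gives an affine minorant of the value that is exact at $\bar x$, and this minorant must be the same affine function. This proves (8), and the case $t=T$ follows in the same way.

For $t<T$, (8) gives

$$
\|\varphi_{tj}-\ell_j\|_1\le\eta\Big[m+\tfrac32n\big(\tfrac m2+\tfrac14+\eta(\tfrac{mN}2+N)\big)\Big]\le\eta N^2\le\frac{\epsilon}{2N}.
$$

For $t=T$ the norm is at most $\eta^2n$. This completes the induction.

Finally, (a) implies $|\varphi_{2i}-\ell_i|\le\epsilon/2$ on $X$. Let $1\le j<K$. By (5), $\varphi_{2,j+1}$ exceeds all earlier cuts at the unique minimizer defining $R_{1j}(u)$. Thus $R_{1,j+1}(u)>R_{1j}(u)$ for every $u$. The lower bound $\min_{u\in U}R_{1j}(u)$ is consequently less than the next one, which is at most $Q_1$. □

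The next lemma shows that, after an initial period, $w_{tj}$ does not depend on $j$. Superscripts $u$ and $v$ denote the columns of $M_{tl}$, or the components of $h_{tl}$, that belong to $u$ and $v$.

**Lemma 9** *Set $w_{T-1}=e+\eta^2h_T$. For $t=T-1,\dots,2$, write $w=w_t$ and define $\sigma\in\mathbb R^m$ and $w_{t-1}$ by*

$$
(1+\eta e^\top w)\sigma+\eta^2\sum_l(w)_l\big((M^v_{tl})^\top\sigma+h^v_{tl}\big)=\eta^2e, \tag{10}
$$

$$
w_{t-1}=e+\eta^2\sum_l(w)_l\big((M^u_{tl})^\top\sigma+h^u_{tl}\big). \tag{11}
$$

*These equations have unique solutions, and $w_{tj}=w_t$ whenever $m(T-1-t)<j\le K$. In particular, $w_{tK}=w_t$ for all $1\le t<T$.*

**Proof:** Every stage-$T$ cut has $u$-gradient $\eta^2h_T$, so (9) gives the result for $t=T-1$.

Suppose it holds for some $t\ge2$. Then $w\in[\frac12,\frac32]^n$, so the matrix of (10) is strictly diagonally dominant and $\sigma$ is unique.

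Let $m(T-t)<j\le K$. Then $W_j=\{j-m,\dots,j\}$, and no bound is active in the problem defining $R_{t-1,j}$. Every $i\in W_j$ exceeds $m(T-1-t)$, so $w_{ti}=w$. By (8),

$$
\begin{aligned}
\nabla_v\varphi_{ti}&=(1+\eta e^\top w)s_i+\eta^2\sum_l(w)_l\big((M^v_{tl})^\top s_i+h^v_{tl}\big),\\
\nabla_u\varphi_{ti}&=\eta^2\sum_l(w)_l\big((M^u_{tl})^\top s_i+h^u_{tl}\big).
\end{aligned}
$$

The optimality condition $\sum_i\lambda_i\nabla_v\varphi_{ti}=\eta^2e$ says that $\sum_i\lambda_is_i$ solves (10). Equation (9) now becomes (11). □

### 4.2 The lower bounds

**Theorem 10** *For every $d\ge2$ and $T\ge3$ there is a deterministic problem with $d$ state variables, satisfying A.1–A.5 and of length polynomial in $d$ and $T$, with the following properties. Let $K=(d-1)(T-2)+1$. In every run of either version of MSBD:*

*(a) for each $2\le t\le T$, the $K$th stage-$t$ cut has a slope coefficient with denominator at least $2^{d^{T-t}}$;*

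*(b) the lower bound obtained from the first $K$ stage-2 cuts has denominator at least $2^{d^{T-1}}$;*

*(c) these numbers are all computed within $dT$ iterations, and every earlier lower bound is less than $Q_1$.*

**Proof:** In (6) take $n=1$ and $m=d-1$, with

$$M_{t1}x=(u,v_1,\dots,v_{m-1}),\qquad h_{t1}^\top x=u,\qquad h_T=\eta^m.$$

The vectors $w_t$ are now positive scalars. Writing $\sigma_{m+1}=0$, equations (10) and (11) read

$$(1+\eta w)\sigma_i+\eta^2w\sigma_{i+1}=\eta^2\quad(1\le i\le m),\qquad w_{t-1}=1+\eta^2w(1+\sigma_1).$$

Back substitution gives

$$
w_{t-1}=1+\eta^2w-\eta^2\sum_{i=1}^m\Big(\frac{-\eta^2w}{1+\eta w}\Big)^i. \tag{12}
$$

Suppose $w=a/b$ in lowest terms, where $H^{m+2}$ divides $b$. Then $a$ is odd, and $c=Hb+a$ is coprime to both $a$ and $b$. Equation (12) becomes

$$
w_{t-1}=\frac{H^2bc^m+ac^m-\sum_{i=1}^m(-a)^i\,(b/H^i)\,c^{m-i}}{H^2bc^m}.
$$

A prime dividing $b$ divides every term of the numerator except $ac^m$. This includes the prime 2, which is the only prime factor of $H$. A prime dividing $c$ divides every term except the one with $i=m$. The fraction is therefore in lowest terms. Its denominator is again a multiple of $H^{m+2}$, and it exceeds $b^{m+1}=b^d$.

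Since $w_{T-1}=1+H^{-(m+2)}$, induction gives

$$
\operatorname{den}(w_t)\ge H^{(d+1)d^{T-1-t}}\qquad(1\le t<T). \tag{13}
$$

(a) For $t<T$, Lemmas 8 and 9 show that the $K$th stage-$t$ cut has $u$-slope $\eta^tw_t(1+\gamma)$, where $\gamma\in\{0,\pm2^{-K}\}$ is the first component of $s_K$. Its denominator is at least $\operatorname{den}(w_t)/(2^K+1)$. Since $2^K+1<H$, this is at least $H^{d^{T-t}}$ by (13). For $t=T$ the slope is $\eta^{T+m}$.

(b) By Lemma 8(c), the first $K$ cuts at each stage depend neither on $U$ nor on the run. For $U=\{0\}$ and $U=\{1\}$, the lower bounds are $R_{1K}(0)$ and $R_{1K}(0)+w_1-1$ respectively. The product of their denominators is at least $\operatorname{den}(w_1)\ge4^{d^{T-1}}$. One of these two choices of $U$ therefore has the required property.

(c) The $K$th stage-2 cut is generated by iteration $K+T-2$ and is used in the next iteration. We have $K+T-1\le dT$. The last assertion is part of Lemma 8. □

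For $q=1$ and $k\le dT$, the upper bound of Theorem 5(a) is $\mathrm{poly}(L)\,d^{T-t}$. Theorem 10 thus matches it at every stage up to a polynomial factor.

One might try to avoid writing the long cuts out, for example by storing the operations that produce them. The next result limits what this can achieve.

A *straight-line program* starts from $\nu_0=1$ and computes $\nu_g=\nu_i\circ\nu_j$ for $g=1,\dots,G$, where $i,j<g$ and $\circ\in\{+,-,\times\}$. PosSLP [2] is the problem of deciding whether $\nu_G>0$, and it is not known to be solvable in polynomial time. Our reduction uses the usual device of representing the values $\nu_g$ as ratios.

**Theorem 11** *Fix either version of MSBD. From a straight-line program of length $G$ one can construct, in polynomial time, a deterministic problem satisfying A.1–A.5 with $O(G)$ stages and $O(G)$ state variables, an iteration number $k=O(G)$, and a first-stage variable, with the following property. In iteration $k$ of every run, this variable equals $0$ if $\nu_G>0$ and equals $1$ otherwise. Predicting the iterates of MSBD is therefore PosSLP-hard.*

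**Proof:** By appending two operations, replace the output $\nu_G$ by $2\nu_G-1$. We may then assume that $\nu_G\ne0$.

Take $m=2$, $n=2(G+1)$ and $T=G+2$. Index the components of $u$ by pairs $(l,\pm)$ with $0\le l\le G$. We arrange that each $w_t$ has components $1\pm z_l$ for some vector $z=(z_0,\dots,z_G)$, so that $e^\top w_t=n$.

Let $h_T$ have entries $\pm1$ in positions $(0,\pm)$ and zeros elsewhere. Then $w_{T-1}$ corresponds to $z=(\eta^2,0,\dots,0)$.

Stage $t=T-g$ carries out the operation $\nu_g=\nu_i\circ\nu_j$. At this stage set $M^v_{t,l\pm}=0$ and $h^u_{t,l\pm}=0$, and put

$$h^v_{t,l\pm}=\tfrac1n e\mp\tfrac12(\delta_{l0},\delta_{lj})^\top,$$

where $\delta$ is the Kronecker symbol. The weighted sum of these vectors in (10) is $e-(z_0,z_j)^\top$. Hence

$$\sigma=\frac{\eta^2}{1+\eta n}(z_0,z_j)^\top .$$

Given numbers $a_{pl},b_{pl}\in[-2,2]$, let column $(p,+)$ of $M^u_{t,l\pm}$ be $\pm\frac12(a_{pl},b_{pl})^\top$, and let column $(p,-)$ be its negative. By (11), $w_{t-1}$ has components $1\pm z'_p$, where

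$$z_p'=\kappa\sum_l(a_{pl}z_0+b_{pl}z_j)z_l,\qquad\kappa=\frac{\eta^4}{1+\eta n}>0 .$$

Choose these numbers so that $z'_p=\kappa z_0z_p$ for $p\ne g$, and

$$
z'_g=\begin{cases}\kappa z_iz_j&\text{for a multiplication},\\ \kappa z_0(z_i\pm z_j)&\text{for an addition or subtraction}.\end{cases}
$$

By induction on $g$, after operation $g$ we have $z_0>0$ and $z_l/z_0=\nu_l$ for all $l\le g$. So in $w_1$ the number $z_G$ has the sign of $\nu_G$.

Let $U$ restrict $u_{(G,+)}$ to $[0,1]$ and fix the other components at zero. With $K=2G+1$ cuts, minimizing over $v$ leaves the first-stage objective

$$R_{1K}(0)+z_G\,u_{(G,+)}.$$

Its unique minimizer is $u_{(G,+)}=0$ if $\nu_G>0$, and $u_{(G,+)}=1$ otherwise. This problem is solved in iteration $K+1$ of the backward version and in iteration $K+T-1$ of the forward version. All the data can be computed in polynomial time. □

## 5 The sampling algorithms

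The size bounds of Theorem 5 do not depend on how the trial points or samples are selected. They apply to the multipath schemes of [14] when $k$ counts the cuts at each stage. The lower bounds apply as follows, and Table 1 collects the results.

**Example 1 *SDDP, AND and ReSa***
These methods generate cuts in a backward pass. On a deterministic problem their sampled paths coincide, so they reduce to the backward version of MSBD, possibly with repeated cuts. For ReSa we require at least one cut per stage in each pass. With two state variables, Theorem 10 gives a stage-2 coefficient with at least $2^{T-2}$ digits in iteration $T-1$.

**Example 2 *CUPPS***
This method solves one sampled problem per stage and generates its cuts in the forward pass. On a deterministic problem it is the forward version of MSBD. It produces the same coefficient in iteration $2T-3$.

| Setting | Upper bound on the size of a stage-$t$ cut | Lower bound |
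|---|---|---|
| $d=1$ | $k^2\,\mathrm{poly}(L)$ | – |
| $d\ge2$, deterministic | $k\,\mathrm{poly}(L)\,d^{T-t}$ | $d^{T-t}$, with $k\le dT$ |
| $d\ge2$, at most $q$ outcomes | $k\,\mathrm{poly}(L)\,(qd)^{T-t}$ | as in the deterministic case |
| $\rho$ rounded to $r$ digits | $(k+r)\,\mathrm{poly}(L)$ | – |

Table 1: Size of the cuts after at most $k$ cuts per stage

## 6 Conclusions

The finite set of dual solutions on which the convergence theory rests can contain numbers of exponential length. The algorithms can reach these numbers within $dT$ iterations, on a linear program whose optimal solution has polynomial length. With one state variable, a polynomial bound on the number of iterations gives a polynomial running time. With two or more, the cuts can already be exponentially long after polynomially many iterations.

These results concern exact arithmetic. The problems of section 4 have a number of constraints per stage that grows with $T$, and they contain coefficients that are exponentially small in $T$. They do not show that floating-point codes perform badly at a fixed tolerance. They do show that a general polynomial bound on the bit complexity must include some modification of the exact cuts. Theorem 6 provides one that keeps the cuts valid and controls the error in each dual solution.

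Two questions remain open. We have not shown that the factor $q^{T-t}$ in Theorem 5 is necessary, so the exact rate of growth is determined only for deterministic problems. Theorem 11 uses a growing number of state variables, and we do not know whether predicting the iterates remains hard when that number is fixed.
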